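# Normal and stable limits for the integrated squared error of Nadaraya-Watson derivative estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the weighted integrated squared error of the $k$-th derivative of the Nadaraya-Watson estimator, for any $k\ge1$, on a compact interval near which the design density is continuous and positive. The errors have four moments and the regression function has $k$ continuous derivatives. For sufficiently smooth compactly supported kernels we prove asymptotic normality whenever $h\to0$ and $nh/\log n\to\infty$. For kernels of the type $(1-u^2)_+^p$ with $p\ge k$, and continuous positive variance and weight functions, we determine the limit laws in the whole range $h\to0$, $nh\to\infty$. They are convolutions of a normal law and a stable law of index $1/(2k-1)$. This gives a necessary and sufficient condition for asymptotic normality, with a transition at $nh\min f\sim\frac{4k-3}{8k-4}\log n$.

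*Key words:* central limit theorem, derivative estimation, integrated squared error, Nadaraya-Watson estimate, sparse design, stable law

## 1 Introduction

Limit theorems for integrated squared errors go back to Bickel and Rosenblatt (1973) and Hall (1984a), who treated density estimators. Regression estimators were studied by Konakov (1978), Hall (1984b) and Nadaraya (1989), fixed designs by Ioannides (1992), and data-dependent bandwidths by Liero (1992). More recent work covers $L_p$ functionals of kernel-type estimators that admit a linear expansion (Lee, Song and Whang, 2018) and of smooth isotonic estimators (Lopuhaä and Musta, 2019).

The closest earlier work is Birke (2006). For the Nadaraya-Watson estimator $\hat m$ she considers

$$T_n=\int_A\big(\hat m^{(k)}(x)-m^{(k)}(x)\big)^2w(x)\,dx$$

and obtains asymptotic normality for $k=1,2$ when $nh^{k+3/2}\to\infty$ and $h=O(n^{-1/5})$. For the leading term of $T_n$ her upper restriction is $nh^{2k+5}=O(1)$. We know of no later result on $T_n$ that removes these restrictions.

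We take $A$ compact and the design density continuous and positive near $A$, and allow every $k\ge1$. Theorem 1 gives asymptotic normality as soon as $h\to0$ and $nh/\log n\to\infty$. Corollary 1 makes the variance explicit for smooth models. It contains a contribution from the two end points of $A$ which, unless its constant vanishes, dominates when $nh^{2k+6}\to\infty$.

The main result, Theorem 2, reaches bandwidths for which $\hat m$ cannot be linearized uniformly. For kernels of the type $(1-u^2)_+^p$ with $p\ge k$, and continuous positive variance and weight functions, it says exactly which sequences with $h\to0$ and $nh\to\infty$ lead to a normal limit, and it identifies the other limits. These come from windows that contain just two observations, both at a small distance of order $d$ from the edge. There $\hat m$ changes by order one over a length of order $d$, which adds about $d^{1-2k}$ to $T_n$. It is known from Seifert and Gasser (1996) that sparse windows can give local polynomial estimators an infinite variance. The stable limit and its threshold appear to be new. We do not treat unbounded $A$, the case $k=0$ or local polynomial estimators.

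## 2 Limit theorems for the integrated squared error

Fix $k\ge1$, let $A=[a,b]$ with $a<b$, and let $U$ be a compact interval containing $A$ in its interior. We observe

$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n,$$

and assume the following throughout.

**(M)** The $X_i$ are i.i.d. with a density $f$ that is continuous and positive on $U$. The $\varepsilon_i$ are i.i.d. and independent of the design, with $E\varepsilon_1=0$, $E\varepsilon_1^2=1$ and $E\varepsilon_1^4<\infty$. Moreover $m\in C^k(U)$, $\sigma$ is bounded on $U$, $w\ge0$ is bounded on $A$, and $\int_A\sigma^4w^2>0$.

**(K)** The kernel $K\in C^{k-1}(\mathbb R)$ vanishes outside $(-1,1)$, $\int K=1$, and $K^{(k-1)}$ is Lipschitz.

With $K_h(u)=K(u/h)/h$ put

$$\hat f(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad \hat m(x)=\frac1{n\hat f(x)}\sum_{i=1}^nK_h(x-X_i)Y_i .$$

The derivative $\hat m^{(k)}$ exists almost everywhere on $\{\hat f\ne0\}$, and we set it to zero on $\{\hat f=0\}$. Let

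$$f_h=K_h*f,\qquad m_h=\frac{K_h*(mf)}{f_h},\qquad b_h=m_h^{(k)}-m^{(k)} .$$

The scale $s_n$ of the normal fluctuations is defined by $s_n^2=q_n^2+v_n^2$, where

$$q_n^2=\frac{\alpha_1}{n^2h^{4k+1}},\qquad \alpha_1=2\int_A\frac{\sigma^4w^2}{f^2}\int\Big(\int K^{(k)}(u)K^{(k)}(u+t)\,du\Big)^2dt,$$

$$v_n^2=\frac4n\operatorname{Var}\Big(\int_Ab_h(x)w(x)\frac{d^k}{dx^k}\Big[\frac{K_h(x-X_1)(Y_1-m_h(x))}{f_h(x)}\Big]dx\Big).$$

For the centering, let $\chi(t)=\min\{1,(4t-1)_+\}$ and

$$\tilde T_n=\int_A(\hat m^{(k)}-m^{(k)})^2\,\chi(\hat f/f_h)\,w,\qquad B_n=E\tilde T_n,$$

$$B_n^{[1]}=\frac1{nh^{2k+2}}\int_AE\Big[\sigma^2(X_1)K^{(k)}\Big(\frac{x-X_1}h\Big)^2\Big]\frac{w(x)}{f^2(x)}dx,\qquad B_n^{[2]}=\int_Ab_h^2w .$$

**Theorem 1** *Assume (M), (K), $h\to0$ and $nh/\log n\to\infty$. Then*

$$s_n^{-1}(T_n-B_n)\xrightarrow{\mathcal D}\mathcal N(0,1).$$

*If $f$ is Lipschitz on $U$ and $nh^{3/2}\to\infty$, then $B_n$ may be replaced by $B_n^{[1]}+B_n^{[2]}$.*

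For smoother models the result can be made more explicit. Write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$ and put

$$\gamma=\frac12\int u^2K(u)du\,\Big(m''+\frac{2m'f'}f\Big)^{(k)},\qquad \alpha_2=4\|K^{(k-1)}\|^2\sum_{x\in\{a,b\}}\frac{\sigma^2(x)\gamma^2(x)w^2(x)}{f(x)},$$

$$\kappa=2\|K\|^2\|K^{(k)}\|^2+\sum_{j=0}^k\binom{2k}{2j}\|K^{(j)}\|^2\|K^{(k-j)}\|^2-2\int K^{(k)}(K^2)^{(k)} .$$

For the biweight kernel, $\kappa=1200/539$ if $k=1$ and $\kappa=2925/49$ if $k=2$.

**Corollary 1** *Assume (M), (K), $\int uK(u)du=0$, $m\in C^{k+2}(U)$, $f\in C^{k+1}(U)$, $h\to0$ and $nh\to\infty$.*

*(a) If $nh^{2k+5}=O(1)$, then $s_n\sim q_n$.*

*(b) Suppose that $m\in C^{k+3}(U)$, $f\in C^{k+2}(U)$, $\sigma$ is continuous, $w$ is Lipschitz on $A$ and $nh^{3/2}\to\infty$. If $\alpha_2>0$ or $nh^{2k+6}=O(1)$, then*

$$\Big(\frac{\alpha_1}{n^2h^{4k+1}}+\frac{\alpha_2}{nh^{2k-5}}\Big)^{-1/2}\big(T_n-B_n^{[1]}-B_n^{[2]}\big)\xrightarrow{\mathcal D}\mathcal N(0,1).$$

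*(c) If $nh^{3/2}\to\infty$ and $nh^{2k+9/2}\to0$, then $q_n^{-1}(T_n-B_n^{[1]})\xrightarrow{\mathcal D}\mathcal N(0,1)$. If $\kappa>0$ and $\int_A\gamma^2w>0$, both bandwidth conditions are also necessary.*

Part (c) gives the exact range of the formula in Theorem 2 of Birke (2006). Part (b) differs from the case $k=0$ in Hall (1984b), where the second variance term is an integral over all of $A$.

For smaller bandwidths the behaviour of the kernel at the ends of its support matters. We then use the following assumption.

**(P)** On $[-1,1]$, $K(u)=(1-u^2)^pL(u)$ for a real $p\ge k$ and an even positive $L\in C^k[-1,1]$. The functions $\sigma$ and $w$ are continuous and positive on $U$ and $A$, respectively.

This covers the Epanechnikov kernel for $k=1$, the biweight kernel for $k\le2$ and the triweight kernel for $k\le3$. Put $\theta=1/(2k-1)$ and

$$c_0=\int_0^1\Big(\frac{d^k}{dt^k}\frac{t^p}{t^p+(1-t)^p}\Big)^2dt,\qquad c_1=\int_0^\infty\Big(\frac{d^k}{dt^k}\frac{t^p}{t^p+(1+t)^p}\Big)^2dt,$$

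$$\pi_n(x)=\exp\Big(-n\int_{x-h}^{x+h}f\Big),\qquad \tau_n=\Big((c_0^\theta+2c_1^\theta)\,n^2\int_A(\sigma^2w)^\theta f^2\pi_n\Big)^{2k-1}.$$

Let $\Gamma_1<\Gamma_2<\dots$ be the points of a unit rate Poisson process on $(0,\infty)$. Let $\xi_1,\xi_2,\dots$ be i.i.d. copies of $(\varepsilon_1-\varepsilon_2)^2$, independent of this process. Define

$$S_1=\lim_{R\to\infty}\Big(\sum_{\Gamma_j\le R}\frac{\xi_j}{\Gamma_j}-2\log R\Big),\qquad S_k=\sum_{j\ge1}\xi_j\Gamma_j^{1-2k}\quad(k\ge2).$$

These are the series representations of stable laws of LePage, Woodroofe and Zinn (1981). The index of $S_k$ is $\theta$. Its Lévy measure lives on $(0,\infty)$ and has tail $E[\xi_1^\theta]x^{-\theta}$.

**Theorem 2** *Assume (M), (K), (P), $h\to0$ and $nh\to\infty$. Let $\tilde B_n=B_n$ if $nh>(\log n)^2$, and let $\tilde B_n$ be the constant in (15) otherwise.*

*(a) Along any subsequence on which $\tau_n/(s_n+\tau_n)\to\omega\in[0,1]$,*

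$$\frac{T_n-\tilde B_n}{s_n+\tau_n}\xrightarrow{\mathcal D}(1-\omega)Z+\omega S_k,$$

*where $Z$ is standard normal and independent of $S_k$.*

*(b) There exist deterministic centering and scaling sequences under which $T_n$ is asymptotically standard normal if and only if*

$$nh^{2k+1/2}\,\tau_n\to0 .$$

**Corollary 2** *Under the assumptions of Theorem 2, let $f_0=\min_Af$. Then*

$$s_n^{-1}(T_n-\tilde B_n)\xrightarrow{\mathcal D}\mathcal N(0,1)\quad\text{if }\ \liminf\frac{nhf_0}{\log n}>\frac{4k-3}{8k-4},$$

$$\tau_n^{-1}(T_n-\tilde B_n)\xrightarrow{\mathcal D}S_k\quad\text{if }\ \limsup\frac{nhf_0}{\log n}<\frac{4k-3}{8k-4}.$$

*If $f$ is constant on $U$, then $T_n$ is asymptotically normal if and only if*

$$2nhf_0-\frac{4k-3}{4k-2}\log n-\frac{4k+1}{4k-2}\log(nh)\to\infty .$$

The threshold constant is $1/4$ for the first derivative and $5/12$ for the second. Empty windows occur at these bandwidths, but the value assigned to $\hat m^{(k)}$ on them does not matter as long as it is uniformly bounded. Another such choice changes $T_n$ by $O(1)$, while $q_n\to\infty$ in this range.

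## Appendix: Proofs

We write $\lambda=nh$, $N(x)=\#\{i:|X_i-x|<h\}$, and $E_{\mathcal X}$ for expectation given the design. The letters $c,C$ denote positive constants not depending on $n$ or $x$, and $n$ is always large. Statements about $k$-th derivatives hold for almost every $x$. Note that $q_n\asymp h^{1/2-2k}/\lambda$.

Two standard inequalities are used repeatedly.

- The Efron-Stein inequality (Efron and Stein, 1981; Steele, 1986): a symmetric square integrable function $F$ of the observations satisfies $\operatorname{Var}F\le\frac n2E(F-F')^2$. The prime means that $(X_1,\varepsilon_1)$ is replaced by an independent copy.
- Rosenthal's inequality: a sum of independent, centered, uniformly bounded variables with total variance $O(\lambda)$ has $r$-th absolute moment $O(\lambda^{r/2})$. In particular $EN(x)^r=O(\lambda^r)$.

### Proof of Theorem 1

As in Hall (1984b) and Birke (2006), we first treat a statistic with a random weight and split it into diagonal, quadratic and linear parts.

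**Theorem 3** *Assume (M), (K), $h\to0$ and $nh\to\infty$. Then $s_n^{-1}(\tilde T_n-B_n)\xrightarrow{\mathcal D}\mathcal N(0,1)$ and $v_n^2=O(nh^3q_n^2)$. If $f$ is Lipschitz on $U$, then*

$$B_n=B_n^{[1]}+B_n^{[2]}+\frac1{n^2h^{2k+2}}\Big(\kappa\int_A\frac{\sigma^2w}{f^2}+o(1)\Big)+O(h^{1/2}q_n).\tag{1}$$

**Proof of Theorem 3.** Let $\partial=h\,d/dx$. For $1\le j\le k$ we have $\int K^{(j)}=0$. Hence $f_h-f$ and $\partial^jf_h$ are $o(1)$ uniformly on $A$, and they are $O(h)$ if $f$ is Lipschitz. Differentiating the identity

$$m_h(y)-m(x)=\frac{\big(K_h*[(m-m(x))f]\big)(y)}{f_h(y)}$$

in $y$ at $y=x$ shows that $m_h-m$ and $\partial^jm_h$ are $O(h)$. Thus $\beta=h^kb_h=O(h)$. The functions

$$g(x,y)=\partial^k\frac{K((x-y)/h)}{f_h(x)},\qquad \tilde g(x,y)=\partial^k\frac{K((x-y)/h)(m(y)-m_h(x))}{f_h(x)}$$

vanish for $|x-y|>h$ and satisfy, uniformly,

$$g(x,y)=\frac{K^{(k)}((x-y)/h)}{f(x)}+o(1),\qquad\tilde g(x,y)=O(h).\tag{2}$$

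The $o(1)$ is $O(h)$ for Lipschitz $f$. The same relations hold for derivatives of lower order.

We have $\hat m-m_h=\eta/(1+\zeta)$, where

$$\eta(x)=\frac1{\lambda f_h(x)}\sum_iK\Big(\frac{x-X_i}h\Big)(Y_i-m_h(x)),\qquad\zeta=\frac{\hat f}{f_h}-1 .$$

Put $u=(\partial^j\eta)_{j=0}^k$ and $z=(\partial^j\zeta)_{j=0}^k$. Split $u=u^\varepsilon+\tilde u$ according to

$$Y_i-m_h(x)=\sigma(X_i)\varepsilon_i+(m(X_i)-m_h(x)).$$

The vectors $u^\varepsilon$, $\tilde u$ and $z$ are centered sums of i.i.d. terms. With

$$\Delta=\chi(1+\zeta)\Big(\beta+\partial^k\frac\eta{1+\zeta}\Big)^2-\beta^2-2\beta u_k-(u_k^\varepsilon)^2$$

we obtain the exact decomposition $\tilde T_n=B_n^{[2]}+I_{n1}+I_{n2}+I_{n3}+I_{n4}$, where

$$I_{n1}=\sum_iM_{ii}\varepsilon_i^2,\qquad I_{n2}=\sum_{i\ne j}M_{ij}\varepsilon_i\varepsilon_j+\sum_i\ell_i\varepsilon_i,$$

$$I_{n3}=\frac2{h^{2k}\lambda}\sum_i\int_A\beta\,\tilde g(\cdot,X_i)\,w,\qquad I_{n4}=h^{-2k}\int_A\Delta w,$$

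$$M_{ij}=\frac{\sigma(X_i)\sigma(X_j)}{h^{2k}\lambda^2}\int_Ag(\cdot,X_i)g(\cdot,X_j)w,\qquad\ell_i=\frac{2\sigma(X_i)}{h^{2k}\lambda}\int_A\beta\,g(\cdot,X_i)\,w .$$

Only design points within distance $h$ of $A$ contribute, and

$$|M_{ij}|\le Cq_nh^{1/2}\lambda^{-1}1\{|X_i-X_j|\le2h\},\qquad|\ell_i|\le Cq_nh^{3/2}.\tag{3}$$

The summands of $I_{n3}$ are centered and bounded by $Cq_nh^{5/2}$. By the definition of $v_n$,

$$v_n^2=E\sum_i\ell_i^2+\operatorname{Var}I_{n3}=O(nh^3q_n^2).$$

(i) By (3), $\operatorname{Var}I_{n1}\le Cnq_n^2h\lambda^{-2}=o(q_n^2)$. The next lemma handles $I_{n4}$. Its variance is negligible whenever $\lambda\to\infty$, although its mean need not be.

**Lemma 1** *We have $\operatorname{Var}I_{n4}=O((\lambda^{-1}+h^2)q_n^2)$ and*

$$E\int_A\Delta w=\lambda^{-2}\Big(\kappa\int_A\frac{\sigma^2w}{f^2}+o(1)\Big)+O(h/\lambda).$$

**Proof.** The expression $\partial^k(\eta/(1+\zeta))$ is linear in $u$, with coefficients that are polynomials in $z_1,\dots,z_k$ and $1/(1+z_0)$. It equals $u_k$ when $z=0$. Therefore

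$$\Delta=\sum_{j,l}\Phi_{jl}(z)u_ju_l+\beta\sum_j\Phi_j(z)u_j+\beta^2\Phi(z)+\tilde u_k(2u_k^\varepsilon+\tilde u_k),\tag{4}$$

where $\Phi_{jl},\Phi_j,\Phi$ are fixed functions that vanish at $0$ and are smooth near $0$. Because $\chi(t)=0$ for $t\le1/4$, their increments between $z$ and $z'$ are at most $C|z-z'|(1+|z|+|z'|)^C$. Moreover $\Phi(z)=\chi(1+z_0)-1$ vanishes near $0$, so that

$$|\Phi(z)-\Phi(z')|\le C|z-z'|(|z|+|z'|).$$

Let $\Lambda=\lambda^{-1}(N+2)^{1/2}+|\tilde u|/h+|z|$. Rosenthal's inequality gives $E[\Lambda^r\mid X_1,X_1']=O(\lambda^{-r/2})$ for every $r>0$, uniformly. We have $|z-z'|\le C/\lambda$ and $|\tilde u-\tilde u'|\le Ch/\lambda$. Given the design and $X_1'$, the $L^4$ norms of $u$ and $u'$ are at most $C\Lambda$, and that of $u-u'$ is at most $C/\lambda$. The same holds for $u^\varepsilon$. By (4), the conditional $L^2$ norm of $\Delta-\Delta'$ is at most

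$$C\lambda^{-1}(\Lambda^2+h\Lambda)(1+\Lambda)^C .$$

Also $\Delta(x)=\Delta'(x)$ unless $x$ is within $h$ of $X_1$ or $X_1'$. The Efron-Stein and Cauchy-Schwarz inequalities give

$$\operatorname{Var}\int_A\Delta w\le Cnh^2\lambda^{-2}(\lambda^{-2}+h^2\lambda^{-1})=Ch\lambda^{-2}(\lambda^{-1}+h^2),$$

which is the first claim.

The last three terms in (4) have expectation $O(h/\lambda)$. By Taylor's formula the first term equals

$$-2u_k\partial^k(\eta\zeta)+(\partial^k(\eta\zeta))^2+2u_k\partial^k(\eta\zeta^2)+O\big(|u|^2|z|^3(1+|z|)^C\big),\tag{5}$$

and the remainder has expectation $O(\lambda^{-5/2})$. The formulas for third and fourth moments of centered i.i.d. sums, with (2) and $E[u_jz_l]=O(h/\lambda)$, give

$$\lambda^2E[u_iu_jz_l]\to\frac{\sigma^2}{f^2}\int K^{(i)}K^{(j)}K^{(l)},\qquad\lambda^2E[u_iu_jz_lz_r]\to\frac{\sigma^2}{f^2}\int K^{(i)}K^{(j)}\int K^{(l)}K^{(r)} .$$

The convergence holds in $L^1(A)$, by continuity of translation. By Leibniz' rule, the expectations of the three main terms of (5), multiplied by $\lambda^2$, tend to $\sigma^2/f^2$ times

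$$-2\int K^{(k)}(K^2)^{(k)},\qquad\iint\Big[\Big(\frac d{ds}+\frac d{dt}\Big)^kK(s)K(t)\Big]^2ds\,dt,\qquad2\|K\|^2\|K^{(k)}\|^2 .$$

For the last term we used $\int(K^2)^{(j)}=0$ for $1\le j\le k$. By Plancherel's theorem the double integral is the sum over $j$ in the definition of $\kappa$. $\square$

(ii) For $I_{n2}$ we use a standard bound for quadratic forms. Its proof is Lindeberg's replacement argument, compare Rotar' (1973).

**Lemma 2** *Let $F=\sum_{i\ne j}M_{ij}\varepsilon_i\varepsilon_j+\sum_i\ell_i\varepsilon_i$ with deterministic coefficients and $M_{ij}=M_{ji}$. Put $v^2=2\sum_{i\ne j}M_{ij}^2+\sum_i\ell_i^2$ and $\Theta=\max_i(|\ell_i|+\sum_{j\ne i}|M_{ij}|)$. Then*

$$|Ee^{\mathrm itF}-e^{-t^2v^2/2}|\le C|t|^3\Theta v^2,$$

*where $C$ depends only on $E\varepsilon_1^4$.*

**Proof.** Replace the $\varepsilon_i$ one at a time by independent standard normal variables. The form is affine in the $i$-th variable, and its slope has third absolute moment at most $C(\ell_i^2+4\sum_{j\ne i}M_{ij}^2)^{3/2}$. The first two moments of the exchanged variables agree, so the characteristic function changes in total by at most $C|t|^3\Theta v^2$.

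In the normal case, diagonalize the matrix with entries $M_{ij}1\{i\ne j\}$. Its eigenvalues $\mu_j$ sum to zero and satisfy $|\mu_j|\le\Theta$. If $\bar\ell$ is the rotated coefficient vector, the logarithm of the characteristic function is

$$\sum_j\Big(-\mathrm it\mu_j-\frac12\log(1-2\mathrm it\mu_j)-\frac{t^2\bar\ell_j^2}{2(1-2\mathrm it\mu_j)}\Big)=-\frac{t^2v^2}2+O(|t|^3\Theta v^2).$$

The claim follows because the exponential function is Lipschitz on the left half-plane. $\square$

We apply the lemma conditionally on the design. By (2) and a change of variables, $2n(n-1)EM_{12}^2$ equals

$$\frac{2+o(1)}{n^2h^{4k+1}}\iint(\sigma^2f)(y)(\sigma^2f)(y-ht)\Big[\int K^{(k)}(s)K^{(k)}(s+t)\frac{w1_A}{f^2}(y+hs)ds+o(1)\Big]^2dy\,dt,$$

where $|t|\le2$ and $\operatorname{dist}(y,A)\le h$. By continuity of translation in $L^1$ this is $(1+o(1))q_n^2$. Hence

$$\operatorname{Var}I_{n2}+\operatorname{Var}I_{n3}=(1+o(1))s_n^2 .\tag{6}$$

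The variance formula for U-statistics and (3) give

$$\operatorname{Var}\sum_{i\ne j}M_{ij}^2\le Cq_n^4h^2\lambda^{-4}(n^2h+n^3h^2)=o(q_n^4),\qquad\operatorname{Var}\sum_i\ell_i^2\le Cq_n^2h^3v_n^2=o(s_n^4).$$

Thus $v^2=\operatorname{Var}I_{n2}+o_P(s_n^2)$. Next divide $U$ into $O(1/h)$ intervals of length at most $h$. The number of design points in each has fourth moment $O(\lambda^4)$, so the largest number is $O_P(\lambda h^{-1/4})$. By (3), $\Theta=O_P(h^{1/4}q_n)$.

We state the conclusion in a form that also serves for Theorem 2. Let $\mathcal I$ be a set of indices determined by the design, with $|\mathcal I|=O_P(1)$. Let $\mathcal G$ be generated by the design and $(\varepsilon_i)_{i\in\mathcal I}$. The terms of $I_{n2}$ that involve an index in $\mathcal I$ have total conditional variance at most $4|\mathcal I|\Theta^2=o_P(q_n^2)$. Lemma 2, applied to the other terms, yields

$$E\big[e^{\mathrm itI_{n2}/s_n}\mid\mathcal G\big]-\exp\Big(-\frac{t^2\operatorname{Var}I_{n2}}{2s_n^2}\Big)\xrightarrow P0 .\tag{7}$$

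(iii) The variable $I_{n3}/s_n$ depends only on the design. It is a sum of centered i.i.d. terms that are uniformly $o(1)$, and its variance is at most one. So its characteristic function is $\exp(-t^2\operatorname{Var}I_{n3}/(2s_n^2))+o(1)$. Together with (i), (6) and (7) for $\mathcal I=\emptyset$, this proves asymptotic normality.

For Lipschitz $f$, (2) gives $EI_{n1}=B_n^{[1]}+O(h^{1/2}q_n)$. Since $EI_{n2}=EI_{n3}=0$, (1) follows from Lemma 1. This proves Theorem 3. $\square$

Bernstein's inequality gives, uniformly on $A$,

$$P(|\zeta(x)|>1/4)\le2e^{-c\lambda}.\tag{8}$$

The function $\zeta$ has Lipschitz constant $O(h^{-2})$. If $\lambda/\log n\to\infty$, a union bound over a grid of $O(n^2)$ points shows that $P(\sup_A|\zeta|>1/2)\to0$. Hence $P(T_n=\tilde T_n)\to1$. The third term in (1) is $O(q_n/(nh^{3/2}))$, so both parts of Theorem 1 follow from Theorem 3. $\square$

### Proof of Corollary 1

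We have

$$(m_h-m)(x)f_h(x)=\int K(s)\big(m(x-hs)-m(x)\big)f(x-hs)\,ds .$$

Differentiating up to $k$ times under the integral and using Taylor's formula gives $b_h=h^2(\gamma+o(1))$ uniformly on $A$. Put $\varphi=\gamma w1_A/f$. By (2),

$$v_n^2=\frac{4h^{4-2k}}n\Big\{\int_U(\sigma^2f)(y)\Big(\int K^{(k)}(s)\varphi(y+hs)ds+o(1)\Big)^2dy+O(h^2)\Big\}.\tag{9}$$

Under the assumptions of (b), both $o(1)$ terms are $O(h)$.

(a) Since $\int K^{(k)}=0$, the inner integral in (9) tends to zero in $L^2$. Hence $v_n^2=o(n^{-1}h^{4-2k})=o(nh^{2k+5}q_n^2)$.

(b) Now $\varphi$ is Lipschitz on $A$, so the inner integral is $O(h)$ unless $y$ is within $h$ of $a$ or $b$. For $|t|\le1$ it equals $\varphi(b)K^{(k-1)}(t)+O(h)$ at $y=b-ht$, and $-\varphi(a)K^{(k-1)}(t)+O(h)$ at $y=a-ht$. Therefore $v_n^2=(\alpha_2+o(1))n^{-1}h^{5-2k}$, and Theorem 1 applies.

(c) We have $B_n^{[2]}=h^4(\int_A\gamma^2w+o(1))$ and $h^4/q_n\asymp nh^{2k+9/2}$. Sufficiency follows from (a) and Theorem 1.

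For necessity, let $Z_n$ denote asymptotically standard normal variables. Suppose first that $nh^{3/2}$ is bounded along a subsequence. There $s_n\sim q_n$, and $T_n\ge\tilde T_n$ together with Theorem 3 and $\kappa>0$ gives $q_n^{-1}(T_n-B_n^{[1]})\ge Z_n+c$. This excludes a standard normal limit.

Suppose next that $nh^{3/2}\to\infty$ and $nh^{2k+9/2}\ge c$ along a subsequence. Then $q_n=O(h^4)$ and $0\le s_n-q_n\le v_n=o(h^4)$. Theorem 1 gives

$$T_n-B_n^{[1]}=q_nZ_n+h^4\Big(\int_A\gamma^2w+o_P(1)\Big),$$

which again excludes a standard normal limit. $\square$

### Proof of Theorem 2

If $\lambda>(\log n)^2$, then $\tau_n\le C(n^2e^{-c\lambda})^{2k-1}=o(q_n)$ and Theorem 1 applies. Passing to subsequences, we may therefore assume that $\lambda\le(\log n)^2$. Then $s_n\sim q_n\to\infty$ by Theorem 3. Extend $w$ to a continuous positive function on $U$ and put

$$\delta=(\log n)^{-4},\qquad t_n=s_n+\tau_n,\qquad r_n=t_n^{-\theta}.$$

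Then $\lambda\delta\log n\to0$ and $r_n\ge n^{-C}$. Since $r_n\le\tau_n^{-\theta}$ and $r_n\le q_n^{-\theta}\le Ch(\lambda h^{1/2})^\theta$,

$$r_nn^2\int_A\pi_n\le C,\qquad nr_n=O(n^{-c}).\tag{10}$$

Also $\pi_n(x)/\pi_n(y)=\exp(O(n|x-y|))$. Comparison with intervals of length $1/n$ inside $A$ shows that the integral of $\pi_n$ over the $\delta h$-neighbourhoods of $a$ and $b$ is $O(\lambda\delta)\int_A\pi_n$.

(i) *Reduction to windows with two points.* Call $(h-|x-X_i|)_+$ the depth of $X_i$ at $x$, and let $\rho(x)$ be the largest depth. By (P), $\sum_iK((x-X_i)/h)\ge c(\rho/h)^p$. For $j\le k\le p$, the $j$-th derivative of each summand is at most $C(\rho/h)^p\rho^{-j}$ in absolute value. So the $k$-th derivative of each Nadaraya-Watson weight is bounded by $CN^k\rho^{-k}$. For $N\ge1$ this gives

$$|\hat m^{(k)}-m^{(k)}|\le CN^k\rho^{-k}\sum_{|X_i-x|<h}(1+|\varepsilon_i|).\tag{11}$$

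Let $G=(\hat m^{(k)}-m^{(k)})^2(1-\chi(\hat f/f_h))w$. Then $(E_{\mathcal X}G^2)^{1/2}\le CN^{2k+2}\rho^{-2k}$ for $N\ge1$. Write

$$T_n-\tilde T_n=J_{n0}+J_{n1}+J_{n2}+J_{n3}.$$

Here $J_{n0}$ is the integral of $G$ over $A\cap\{\rho>\delta h\}$. The terms $J_{n1},J_{n2},J_{n3}$ are its integrals over the parts of $A\cap\{\rho\le\delta h\}$ where $N\le1$, $N=2$ and $N\ge3$, respectively.

**Lemma 3** *$J_{n0}-EJ_{n0}$, $J_{n1}$ and $J_{n3}$ are $o_P(t_n)$.*

**Proof.** Where $N\le1$ we have $\hat m^{(k)}=0$, so $J_{n1}=O(1)$.

The variable $F(x)=G(x)1\{\rho(x)>\delta h\}$ depends only on observations within $h$ of $x$, and it vanishes unless $\zeta(x)<-1/2$. By the Efron-Stein and Cauchy-Schwarz inequalities and (8),

$$\operatorname{Var}J_{n0}\le Ch\int_AE[F^2(N+\lambda)]\le Ch(\delta h)^{-4k}\lambda^{4k+5}e^{-c\lambda}\le(\log n)^Ce^{-c\lambda}q_n^2 .$$

If $\lambda\ge(\log n)^{1/2}$, this is $o(q_n^2)$. Otherwise $\tau_n=n^{4k-2+o(1)}$ and $q_n=n^{2k-1/2+o(1)}$, so it is $o(\tau_n^2)$.

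For $t\le\delta h$ we have $P(N(x)=j,\ \rho(x)\le t)\le(Cnt)^j\pi_n(x)/j!$. Sum over $j\ge3$ and over the values $t=2^{-l}\delta h\ge r_n$, $l\ge0$. By (10),

$$E\int_AG\,1\{N\ge3,\ r_n<\rho\le\delta h\}\le C\sum_tt^{-2k}(nt)^3\int_A\pi_n\le C\lambda\delta\,r_n^{2-2k}n^2\int_A\pi_n\le C\lambda\delta\,t_n .$$

Finally, suppose that some $x\in A$ has $N(x)\ge3$ and $\rho(x)\le r_n$. Then for every $y$ with $|y-x|\le r_n$, no design point is closer to $y$ than $h-2r_n$, and at least three have distance in $[h-2r_n,h+2r_n]$. For fixed $y\in A$ this has probability at most $C(nr_n)^3\pi_n(y)$. By Fubini's theorem and Markov's inequality, such an $x$ exists with probability at most

$$Cr_n^{-1}(nr_n)^3\int_A\pi_n\le Cnr_n\to0 .\qquad\square$$

(ii) *The contribution of a pair.* Two points can lie near opposite edges of a window, both near the right edge, or both near the left edge. We label these types $\iota=0,+,-$. For $e=(i,j,\iota)$ with $i\ne j$, the following table defines coordinates $(y,d)$ of the pair and a parametrization of $x$.

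| $\iota$ | $X_j$ | $X_i$ | $x$ | depths of $X_j$ and $X_i$ |
|---|---|---|---|---|
| $0$ | $y+h$ | $y-h+d$ | $y+td,\ 0<t<1$ | $td,\ (1-t)d$ |
| $+$ | $y+h$ | $y+h-d$ | $y+td,\ t>0$ | $td,\ (1+t)d$ |
| $-$ | $y-h$ | $y-h+d$ | $y-td,\ t>0$ | $td,\ (1+t)d$ |

We keep only those $e$ with $0<d\le2\delta h$ and $\operatorname{dist}(y,A)\le\delta h$. Let $A_e$ be the set of $x\in A$ of the displayed form for which both entries in the last column are at most $\delta h$. Let $\hat m_e$ be the estimator computed from observations $i$ and $j$ alone. With $c_\pm=c_1$, put

$$H_e=\int_{A_e}(\hat m_e^{(k)}-m^{(k)})^2w,\qquad D_e=\frac d{r_n\,(c_\iota\sigma^2(y)w(y))^\theta}.$$

The larger depth is at least $(1+t)d/4$. Hence (11) gives

$$0\le H_e/t_n\le C(1+\varepsilon_i^2+\varepsilon_j^2)D_e^{1-2k}.\tag{12}$$

For fixed $R$, uniformly over $D_e\le R$ and $y\in[a+\delta h,b-\delta h]$, we also have

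$$H_e/t_n=D_e^{1-2k}\big[(\varepsilon_i-\varepsilon_j)^2+o(1)(1+\varepsilon_i^2+\varepsilon_j^2)\big].\tag{13}$$

To see this, write $K(1-s)=s^pL_0(s)$, where $L_0$ is positive and $C^k$ on $[0,1]$. Let $\bar t=1-t$ for $\iota=0$ and $\bar t=1+t$ otherwise. Then

$$\hat m_e(x)=Y_i+(Y_j-Y_i)\frac{t^pL_0(td/h)}{t^pL_0(td/h)+\bar t^pL_0(\bar td/h)} .$$

By (10), $d/(\delta h)\to0$. So the range of $t$ tends to $(0,1)$ or $(0,\infty)$, and the $k$-th derivative of the fraction in $t$ converges pointwise to that of $t^p/(t^p+\bar t^p)$. By the bound on the weights in (i), this derivative is dominated by $C(1+t)^{-k}$. Furthermore $d^km^{(k)}(x)=o((1+t)^{-k})$ on $A_e$, and

$$Y_j-Y_i=\sigma(y)(\varepsilon_j-\varepsilon_i)+o(1)(1+|\varepsilon_i|+|\varepsilon_j|).$$

Dominated convergence gives (13).

Call $e$ *active* if $W_e=(y-h-\delta h,\,y+h+\delta h)$ contains no design points other than $X_i$ and $X_j$. Given $X_i,X_j$, this has probability $(1-\int_{W_e}f)^{n-2}=(1+o(1))\pi_n(y)$, uniformly. The map $(y,d)\mapsto(X_i,X_j)$ preserves area. So the intensity measure of the triples $(\iota,y,d)$ of active $e$ has density $1+o(1)$, uniformly, with respect to the measure $\nu_n$ that has density $n^2f^2(y)\pi_n(y)$ in $(y,d)$ for each type.

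The definition of $\tau_n$, (10) and the remark following (10) give three properties of $\nu_n$.

- The image of $\nu_n$ under $D_e$ has a density bounded by $C$ and supported in $(0,n^C]$.
- On $(0,R]$ this density equals $(1+o(1))(\tau_n/t_n)^\theta$, and so it tends to $\omega^\theta$.
- The mass of $\{D_e\le R,\ y\notin[a+\delta h,b-\delta h]\}$ tends to zero.

Write $\sum^*$ for sums over active $e$. We claim that

$$J_{n2}=\sum\nolimits^*H_e+o_P(t_n).\tag{14}$$

Where $N=2$ we have $\hat f=O(1/\lambda)$, and hence $\chi(\hat f/f_h)=0$. Each $x\in A$ with $N(x)=2$ and $\rho(x)\le\delta h$ lies in $A_e$ for exactly one $e$ formed from the two points in its window. Conversely, all points of $A_e$ are of this kind if $e$ is active.

Thus $J_{n2}-\sum^*H_e$ is nonnegative. It is at most the sum of $H_e$ over those inactive $e$ for which $(y-h+\delta h,y+h-\delta h)$ contains no further design point. These $e$ have intensity at most $C\lambda\delta\,\nu_n$. With probability tending to one, none of them has $D_e\le1$. By (12), the others contribute at most $C\lambda\delta\,t_n\log n=o(t_n)$ in expectation. This proves (14).

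(iii) *A Poisson limit.*

**Lemma 4** *For fixed $R$, the values $D_e\le R$ of the active $e$ converge in distribution to a Poisson process of rate $\omega^\theta$ on $[0,R]$. With probability tending to one, these $e$ have pairwise disjoint index pairs.*

**Proof.** Call $e$ and $e'$ neighbours if $|y-y'|\le3h$. If they are not neighbours, then $W_e$ and $W_{e'}$ are disjoint, and so are the index pairs.

If $e$ is active, then $y$ lies in a gap of the design, possibly unbounded, that is longer than $h$. This gap and the type determine $e$. At most eight such gaps meet an interval of length $6h$. So every active $e$ has at most 24 active neighbours, itself included, whatever the values of $D_e$ are.

Now consider only $e$ with $D_e\le R$, so that $d=O(r_n)$. We bound the expected number of pairs of distinct active neighbours $e,e'$. In each of three cases we integrate over $e$, which has bounded $\nu_n$-mass.

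- If $e$ and $e'$ have no common index, placing the two points of $e'$ gives a factor $O(n^2hr_n)$.
- If they have one common index, the third point lies within $O(r_n)$ of one of boundedly many positions. This gives a factor $O(nr_n)$.
- If they have the same indices, their types are $+$ and $-$. Then a further interval of length $h$ outside $W_e$ is empty, which gives a factor $O(e^{-c\lambda})$.

By (10) and $\lambda\to\infty$, all three factors tend to zero. With probability tending to one there is thus no such pair, which proves the second claim.

Let $Q_1,\dots,Q_l\subset[0,R]$ be intervals. Given the positions of pairwise non-neighbouring $e_1,\dots,e_l$, all of them are active with probability

$$\Big(1-\sum_{r=1}^l\int_{W_{e_r}}f\Big)^{n-2l}=(1+o(1))\prod_{r=1}^l\pi_n(y_r).$$

The neighbours of any given $e$ have $\nu_n$-mass $O(n^2hr_n)=o(1)$. Hence the expected number of ordered, active, pairwise non-neighbouring tuples with $D_{e_r}\in Q_r$ for all $r$ tends to $\prod_r\omega^\theta|Q_r|$.

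Let $V$ be the number of active $e$ with $D_e\le R$. At least $V/24$ of them are pairwise non-neighbouring, so the preceding limit shows that every moment of $V$ is bounded. Tuples of distinct elements that contain two neighbours number at most $V^l$, and they occur with probability $o(1)$. By the Cauchy-Schwarz inequality their expected number tends to zero. So all joint factorial moments of the counts in disjoint intervals converge to those of independent Poisson variables. The method of moments proves the first claim. $\square$

(iv) *Conclusion.* For $\lambda\le(\log n)^2$ define

$$\tilde B_n=B_n+EJ_{n0}+C_n,\qquad C_n=\begin{cases}E\sum^*H_e1\{D_e>1\}+2\tau_n\log(\tau_n/t_n),&k=1,\\0,&k\ge2.\end{cases}\tag{15}$$

Here $\operatorname{Var}I_{n3}\le v_n^2=o(s_n^2)$. The proof of Theorem 3, Lemma 3 and (14) therefore give

$$\frac{T_n-\tilde B_n}{t_n}=\frac{s_n}{t_n}\,\frac{I_{n2}}{s_n}+\Sigma_{\le R}+\Sigma_{>R}-\frac{C_n}{t_n}+o_P(1),\tag{16}$$

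where $R>1$ and $\Sigma_{\le R}$, $\Sigma_{>R}$ are the parts of $\sum^*H_e/t_n$ with $D_e\le R$ and $D_e>R$.

The errors are independent of the design. So (13), the third property of $\nu_n$ and Lemma 4 yield

$$\Sigma_{\le R}\xrightarrow{\mathcal D}\omega\sum_{\Gamma_j\le\omega^\theta R}\xi_j\Gamma_j^{1-2k}.\tag{17}$$

Apply (7) with $\mathcal I$ the set of indices of the active $e$ with $D_e\le R$. The variable $\Sigma_{\le R}$ is $\mathcal G$-measurable, and $\operatorname{Var}I_{n2}\sim s_n^2$ by (6). Thus (17) holds jointly with $I_{n2}/s_n\xrightarrow{\mathcal D}Z$, and the two limits are independent.

For $k\ge2$, (12) gives $E\Sigma_{>R}\le CR^{2-2k}$. Letting first $n\to\infty$ and then $R\to\infty$ in (16) proves (a).

For $k=1$, (12) only gives $E\Sigma_{>R}\le C\log n$, and we bound the variance instead. Each active $e$ has at most 24 active neighbours. So neighbouring pairs, including the diagonal, contribute to $E\Sigma_{>R}^2$ at most

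$$24\,t_n^{-2}E\sum\nolimits^*H_e^21\{D_e>R\}\le C/R,$$

by (12) and $E\varepsilon_1^4<\infty$. For non-neighbours put $P_e=\int_{W_e}f=O(h)$. Then

$$(1-P_e-P_{e'})^{n-4}\le(1+Ch)(1-P_e)^{n-2}(1-P_{e'})^{n-2},$$

so these pairs contribute at most $(1+Ch)(E\Sigma_{>R})^2$. Hence

$$\operatorname{Var}\Sigma_{>R}\le C/R+Ch(\log n)^2 .$$

By (12), (13) and the properties of $\nu_n$, we have $E\Sigma_{>1}-E\Sigma_{>R}\to2\omega\log R$. Therefore $C_n/t_n-E\Sigma_{>R}\to2\omega\log(\omega R)$, where $0\log0=0$. With (17),

$$\Sigma_{\le R}+E\Sigma_{>R}-\frac{C_n}{t_n}\xrightarrow{\mathcal D}\omega\sum_{\Gamma_j\le\omega R}\frac{\xi_j}{\Gamma_j}-2\omega\log(\omega R).$$

The right side tends to $\omega S_1$ as $R\to\infty$. In view of the variance bound, (16) proves (a) for $k=1$.

The condition in (b) says that $\tau_n=o(q_n)$. If it holds, (a) applies with $\omega=0$. If it fails, there is a subsequence on which $\tau_n\ge cq_n$. On this subsequence $\lambda\le(\log n)^2$ eventually, so $s_n\sim q_n$, and (a) holds with some $\omega>0$ along a further subsequence. The limit has an infinite second moment, so it is neither degenerate nor normal. By the convergence of types theorem, no other centering and scaling can give a standard normal limit. $\square$

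### Proof of Corollary 2

The definitions of $q_n$ and $\tau_n$ give

$$\theta\log\frac{q_n}{\tau_n}=-\log\int_A\pi_n-\frac{4k-3}{4k-2}\log n-\frac{4k+1}{4k-2}\log\lambda+O(1).$$

Uniformly on $A$ we have $\pi_n=\exp(-2\lambda(f+o(1)))$. By continuity of $f$, it follows that $-\log\int_A\pi_n=2\lambda(f_0+o(1))$. So $\tau_n/q_n\to0$ under the first condition of the corollary. Under the second, $\tau_n/q_n\to\infty$ and $s_n\sim q_n$. Both limits now follow from Theorem 2(a). If $f$ is constant on $U$, then $-\log\int_A\pi_n=2\lambda f_0+O(1)$, and the last assertion follows from Theorem 2(b). $\square$
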